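# To nearly lie in a subspace: the precision needed to rule out false subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pimentel-Alarcón showed that $d-r+1$ suitably chosen sets of $r+1$ coordinates certify that an $r$-dimensional subspace fitting incomplete data from a generic union of subspaces of $\mathbb R^d$ is one of its members. We determine how accurate the fit has to be. Fix $r$, take $K$ uniformly random subspaces, and allow $d-r+s$ sets. Once $K$ exceeds a constant, **every** pattern admits a false subspace that fits to within $2^{-(d-r)/s}$. In fact, there is a second uniformly random union, at constant distance from the first, whose observations are that close. For $K\to\infty$, $K\le 2^d$ and $s=O(d/\log d)$, the best pattern needs $(1+o(1))\,d\log_2K/(rs)$ bits of precision, and we construct one that attains this.

## 1 Prologue

Suppose a subspace fits some incomplete vectors drawn from a union of subspaces. It may be a member of the union, or it may have been stitched together from pieces of several members. The main theorem of [1] excludes stitching when the fit is exact. A nearly exact fit is another matter.

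**Example 1.** Consider the lines spanned by $(1,1,1,1)$ and $(1,2,6,3.003)$, and four incomplete vectors taken from them:
$$
\begin{bmatrix}1&\cdot&\cdot&1\\ 2&1&\cdot&\cdot\\ \cdot&1&6&\cdot\\ \cdot&\cdot&3.003&1\end{bmatrix}.
$$
The pattern meets the condition of [1], and no line fits all four columns. Yet the line spanned by $(1,2,2,1)$, far from both true lines, fits each column with relative error below $10^{-3}$. ∎

These numbers were rigged. We will see that in high dimension much closer coincidences occur by chance, however the pattern is designed.

## 2 Introduction

If a subspace fits the complete vectors of another one of the same dimension to within $\epsilon$, the two are within $\epsilon$ of each other. In [1], $d-r+1$ observation sets take over the role of a complete observation. We ask how much noise this substitute tolerates, and how much is gained by using $N=d-r+s$ sets. Roughly, the answer is:

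> With $K$ random subspaces and $s$ redundant sets, the best pattern tolerates errors of size $K^{-N/(rs)}$.

### 2.1 Insight

The mechanism is already visible with two lines.

**Example 2.** Let the lines be spanned by independent standard Gaussian vectors $u,v$, and observe the cycle of pairs $\{j,j+1\}$, indices modulo $d$. Take the pairs with $j\in T$ from $v$ and the others from $u$. The prescribed ratios $x_{j+1}/x_j$ multiply to $\prod_{j\in T}\rho_j$, where $\rho_j=v_{j+1}u_j/(v_ju_{j+1})$. If this product is $e^\theta$ with $|\theta|\le\epsilon<1$, some line fits to within $\epsilon$.

Use only the $m=\lfloor d/2\rfloor$ odd indices $j<d$. Their $\rho_j$ are independent, and each has the same law as its reciprocal. Given the unordered pairs $\{\rho_j,1/\rho_j\}$, the truth is therefore one of $2^m$ equally likely choices. Sort these choices into boxes according to $\lfloor\epsilon^{-1}\sum_j\log|\rho_j|\rfloor$ and the parity of $\#\{j:\rho_j<-1\}$.

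The expected number of boxes is $O(d/\epsilon)$, so the truth is alone in its box with probability $O(d2^{-d/2}/\epsilon)$. Otherwise, the indices on which it differs from another choice in its box form a nonempty set $T$ as above. ∎

### 2.2 The essence

For general patterns there is no such product formula. We use $d-r$ of the sets to generate stitched subspaces, and the other $s$ to define the boxes. Two things must then be proved for every pattern: the truth does not outweigh all its competitors, and most of their weight lies far from it. The first holds because a certain determinant is a polynomial with integer coefficients. The second follows from a volume count.

### 2.3 Organization of the document

Earlier work is discussed in §3. The model occupies §4 and §5, and §6 states the results. We prove the construction in §7 and the lower bound in §8. Interpretation, limitations and open questions are in §9 and §10.

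## 3 Preamble

The closest work is [1]. Its Theorem 1 considers $d-r+1$ sets such that any $m$ of them, $1\le m\le d-r$, cover at least $m+r$ coordinates. It states that for almost every union, a subspace fitting the data on these sets is a member of the union and contains all the data. Identification of a single subspace was developed in [2]. Pimentel-Alarcón and Nowak then obtained a converse to matrix completion [3], and showed that $O(rd)$ columns per subspace suffice for subspace clustering with missing data [4]. These guarantees concern exact fits.

Two further lines of work motivate our question.

**M1.** Srivastava and Pimentel-Alarcón [5] bound the error in recovering one subspace from noisy projections by the noise level times a conditioning factor. They propose this as a route to noisy versions of results such as [4]. We show that minimal patterns face a further, exponential obstacle when there are several subspaces.

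**M2.** Andoni, Hsu, Shi and Sun [6] recover several vectors of $\mathbb R^d$ from $d+1$ unordered lists of exact Gaussian measurements. Noise lower bounds for the related problem of shuffled regression appear in [7]. Those results use dense random designs. Our measurements are sparse and nonlinear in the unknown, and our lower bound covers every design.

We know of no earlier bound on the precision that the certificate of [1] requires.

Several ingredients are classical. Example 2 is a form of the exponentially small discrepancy in random number partitioning [8]. Lemma 3 uses the leading-coefficient argument from the theory of Mahler measure [9], and is related to the estimates of [10]. Resampling from the posterior, as in §8.3, is standard in Bayesian inference [11].

## 4 Setup

### 4.1 Subspaces and observation sets

The true subspaces $S^\star_1,\dots,S^\star_K\subset\mathbb R^d$ have dimension $r$, as do all candidates $S$. Put $n=d-r$. For subspaces of equal dimension, let $\operatorname{dist}(S,T)=\|P_S-P_T\|$, where $P_S$ is the orthogonal projector. This equals the largest distance from a unit vector of $T$ to $S$.

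A *pattern* $\Omega$ is a family of $N=n+s$ sets $\omega_i\subset[d]$, each of size $r+1$. A subscript $\omega$ denotes restriction to those coordinates. A subspace is *non-degenerate* if its restriction to any $r$ coordinates is all of $\mathbb R^r$.

When $S_{\omega_i}$ is a hyperplane, $a_i(S)$ denotes its normal line. It is a point of the projective space $\mathbb P_i$ of $\mathbb R^{\omega_i}$. We represent it by a unit vector of $\mathbb R^d$ supported on $\omega_i$.

A pattern is *identifying* if it contains $n$ sets, numbered $\omega_1,\dots,\omega_n$, any $m\ge1$ of which cover at least $m+r$ coordinates. Without this, even a single generic subspace is not determined by its restrictions [1, Theorem 2]. Our proofs use one result from this literature.

**Fact** ([2, Lemma 2]). *For an identifying pattern and almost every $S$, the vectors $a_1(S),\dots,a_n(S)$ are linearly independent. Hence their orthogonal complement is $S$.*

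### 4.2 Nearly fitting

A *labeling* $(k_1,\dots,k_N)\in[K]^N$ specifies which subspace is observed on each set. For $0\le\epsilon<1$, we say that $S$ *$\epsilon$-fits* $\Omega$ under this labeling if every $S_{\omega_i}$ is a hyperplane and
$$
\operatorname{dist}\big(a_i(S),a_i(S^\star_{k_i})\big)\le\epsilon\qquad\text{for all }i.
$$
Equivalently, $x_{\omega_i}$ is within $\epsilon\|x_{\omega_i}\|$ of $S_{\omega_i}$ for every $i$ and every $x\in S^\star_{k_i}$. The case $\epsilon=0$ is the notion of fitting in [1].

The *tolerance* $\tau(\Omega)$ is the infimum of the $\epsilon$ for which some $S$ $\epsilon$-fits $\Omega$ under a non-constant labeling. It depends on the true subspaces.

## 5 Assumptions

**A1.** The true subspaces are independent and uniformly distributed, and $K\ge2$. Equivalently, they are spanned by independent standard Gaussian $d\times r$ matrices. They are almost surely non-degenerate.

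**A2.** The pattern is identifying, is fixed before the subspaces are drawn, and has $1\le s\le n$.

The constants $C,C_1,C_2,\dots$ are at least $2$ and depend only on $r$.

## 6 Results

The main result gives the true union a twin.

> **Theorem 1 (Twins).** There is a constant $C$ with the following property. Assume A1, A2 and $K\le2^d$. Let $0<\alpha\le1$ and $K^{-1/r}\le\delta\le C^{-1/\alpha}$, and put
> $$\epsilon=K^{-1/r}(C\delta^\alpha)^{n/s}.$$
> There are random subspaces $\tilde S_1,\dots,\tilde S_K$, defined jointly with the true ones, such that:
>
> **(a)** They too are independent of one another and uniformly distributed.
>
> **(b)** Almost surely, for each $i$, the lists $(a_i(\tilde S_k))_k$ and $(a_i(S_k^\star))_k$ agree to within $\epsilon$ after reordering. For $i\le n$ they agree exactly.
>
> **(c)** With probability at least $1-e^{-K}$, fewer than $\alpha K$ of the $\tilde S_k$ are within distance $\delta$ of a true subspace.

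**Example 3.** Take any of the patterns of $d-r+1$ sets from [1]. Let $\alpha=1/100$ and $\delta=(2C)^{-100}$, fix $K\ge\delta^{-r}$, and let $d$ grow. Every twin subspace fits to within $2^{-(d-r)}$. Yet with probability at least $1-e^{-K}$, over 99% of them are farther than the constant $\delta$ from every true subspace. ∎

For the matching construction, call $J=\{1,\dots,r-1\}$ the *hub* and the other $n+1$ coordinates *nodes*. Suppose $s\le n-2$. Join two nodes $o,o'$ by $s+1$ internally disjoint paths that cover all nodes and differ in length by at most one. This graph has $n+s$ edges, and every path has at least two. Define
$$
\Theta=\big\{J\cup\{j,j'\}:\ jj'\text{ is an edge}\big\}.
$$
A spanning tree shows that $\Theta$ is identifying.

> **Theorem 2 (A matching pattern).** Assume A1 and $1\le s\le n-2$. Let $0<\eta<1$ and $M=24rdK/\eta$. With probability at least $1-\eta$, the following holds for every
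> $$\epsilon\le\epsilon_0:=M^{-25}K^{-N/(rs)}.$$
> If $S$ $\epsilon$-fits $\Theta$ under some labeling, then all labels equal a single $k$, and $\operatorname{dist}(S,S_k^\star)\le M^{19}\epsilon$.

> **Corollary 1 (Precision versus redundancy).** Let $C^r\le K\le2^d$ and $1\le s\le n-2$. Every identifying pattern of $n+s$ sets satisfies, with probability at least $1-e^{-K}$,
> $$\log\frac1{\tau(\Omega)}\ \ge\ \frac{N\log K}{rs}-\frac ns\log C.$$
> With probability at least $1-\eta$,
> $$\log\frac1{\tau(\Theta)}\ \le\ \frac{N\log K}{rs}+25\log\frac{24rdK}{\eta}.$$

*Proof.* Apply Theorem 1 with $\alpha=1$ and $\delta=K^{-1/r}$. Each twin subspace $\epsilon$-fits under the labeling supplied by (b). If that labeling is constant, the Fact shows that the subspace is a true one. By (c), with probability at least $1-e^{-K}$ some twin subspace is not. The second bound is Theorem 2. ∎

For fixed $r$, take $\eta=1/d$, $K\to\infty$ and $s=O(d/\log d)$. Both bounds are then
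$$
(1+o(1))\,\frac{d\log K}{rs}.
$$
For fixed $K\ge(2C)^r$, the first bound gives $\tau(\Omega)\le2^{-n/s}$. Thus one redundant set suffices with exact data, while a tolerance of $d^{-O(1)}$ requires order $d/\log d$ redundant sets, and is achieved with that many.

## 7 A pattern that holds up

We begin with Theorem 2. Throughout this section $\epsilon\le\epsilon_0$. When $r=1$, all terms involving the hub are absent.

### 7.1 A normal form

Rotate the columns of the Gaussian basis of $S_k^\star$ so that its hub rows become $[R_k\ \ 0]$, with $R_k$ square. The rotation depends only on those rows. The vectors of $S_k^\star$ are then exactly those of the form
$$
x_j=y_j^k\cdot x_J+z_j^k\,c\quad\text{at every node }j,\qquad x_J\in\mathbb R^{r-1},\ c\in\mathbb R.
$$
Given the $R_k$, all the $z_j^k\sim\mathcal N(0,1)$ and $y_j^k\sim\mathcal N(0,(R_kR_k^{\mathsf T})^{-1})$ are independent.

Let $\mathcal E$ be the event that, for all $j$ and $k$,
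$$
\|R_k\|\le M,\qquad\|y_j^k\|\le M,\qquad M^{-1}\le|z_j^k|\le M.
$$
Each coordinate of $y_j^k$ is a standard Gaussian divided by the distance from one hub row to the span of the others. That distance is an independent $\chi_2$ variable, so the coordinate has mean absolute value $1$. Also $\mathsf E\|R_k\|\le r$. Markov's inequality and the bound on the Gaussian density give
$$
\Pr(\mathcal E^c)\le\frac{Kr+Kd(r+1)}M\le\frac\eta8 .
$$

### 7.2 One path at a time

Fix a labeling. Number the nodes of a path $0,\dots,\ell$, starting from $o$, and let edge $i$ join nodes $i-1$ and $i$. If its label is $k$, the observed hyperplane is
$$
x_i=\lambda_ix_{i-1}+\beta_i\cdot x_J,\qquad\lambda_i=z_i^k/z_{i-1}^k,\quad\beta_i=y_i^k-\lambda_iy_{i-1}^k.
$$
Composing these equations gives $x_\ell=\Lambda x_0+B\cdot x_J$, where
$$
w_i=\prod_{e>i}\lambda_e,\qquad\Lambda=w_0,\qquad B=\sum_{i=1}^\ell w_i\beta_i.
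$$
Put $W=\max_{0\le i\le\ell}|w_i|$, so that $W\ge1$. Subscripts $t,u$ on $\Lambda,B,W$ indicate the path.

**Lemma 1.** *On $\mathcal E$, if $S$ $\epsilon$-fits $\Theta$, then any two paths satisfy*
$$
\big|\log|\Lambda_t|-\log|\Lambda_u|\big|\le M^{17}\epsilon,\qquad\|B_t-B_u\|\le M^{17}\epsilon\max(W_t,W_u).\tag{1}
$$
*If all labels equal $k$, then $\operatorname{dist}(S,S_k^\star)\le M^{19}\epsilon$.*

*Proof.* We have $M^{-2}\le|\lambda_i|\le M^2$ and $\|\beta_i\|\le2M^3$. So the normal $v=(1,-\lambda_i,-\beta_i)$ has norm at most $3M^3$. Its projection $v'$ onto the corresponding normal line of $S$ satisfies $\|v'-v\|\le3M^3\epsilon\le1/2$. Hence
$$
\|v'/v'_1-v\|\le6M^3\epsilon(1+3M^3)\le M^7\epsilon.
$$
Thus $S$ obeys equations of the same form, with coefficients satisfying $|\lambda_i'/\lambda_i-1|\le M^9\epsilon$ and $\|\beta_i'-\beta_i\|\le M^7\epsilon$. Since $\ell\le M$,
$$
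\begin{aligned}
|w_i'/w_i-1|&\le(1+M^9\epsilon)^M-1\le M^{11}\epsilon,\\
\|B'-B\|&\le MW(2M^7+2M^{14})\epsilon\le M^{16}W\epsilon.
\end{aligned}\tag{2}
$$

The $r$ coordinates $(x_J,x_o)$ determine a vector of $S$. As $\dim S=r$, they range over all of $\mathbb R^r$. Therefore $(\Lambda',B')$ is the same for all paths, and (2) gives (1).

If all labels equal $k$, apply (2) to each initial segment of each path. The products telescope, so $W\le M^2$. A unit vector $x\in S_k^\star$ is then within $2\sqrt d\,M^{18}\epsilon\le M^{19}\epsilon$ of the vector of $S$ with the same $(x_J,x_o)$. ∎

### 7.3 Several paths at once

Call a path *pure* if its labels are all equal, and *mixed* otherwise. Put $\xi=M^{22}\epsilon$.

**Lemma 2.** *For a fixed labeling, the probability that $\mathcal E$ and (1) hold is at most*

1. *$\xi$, for two given pure paths with different labels;*
2. *$\xi^r$, for a given pure path and a given mixed path;*
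3. *$\xi^{rs}$, for all pairs of paths at once, if every path is mixed.*

*Proof.* For a standard Gaussian $z$, the density of $\log|z|$ is less than $1/2$. A pure path with label $k$ has $\Lambda=z_{o'}^k/z_o^k$. Conditioning on everything except $z_{o'}^k$ proves the first claim.

A *junction* is an interior node $i$ whose incoming label $k$ differs from its outgoing label. The variable $z_i^k$ occurs exactly once in the product $\Lambda$. The variable $y_i^k$ occurs in $B$ with coefficient $w_i$. Neither occurs on any other path.

Along a stretch with one label, the $|w_i|$ differ by factors of at most $M^2$. Hence on $\mathcal E$ a pure path has $W\le M^2$, and a mixed path has a junction with $|w_i|\ge W/M^2$.

Let $m=1$ in the second claim and $m=s$ in the third. Fix a reference path, namely the pure one in the second claim. Choose one junction on each of the other $m$ paths, and condition on all $z$-variables except the $m$ chosen ones. This shows that the first inequalities in (1) have probability at most $\xi^m$.

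Now condition on all the $z$'s and $R_k$'s, with values obeying the bounds in $\mathcal E$. Take as reference $u$ the pure path in the second claim, and a path minimizing $W$ in the third. In both cases $W_u\le M^2W_t$ for each of the other paths $t$.

On each such path choose a junction with $|w_i|\ge W_t/M^2$, and condition on all remaining $y$'s. The second inequality in (1) confines each chosen $y_i^k$ to a fixed ball of radius $M^{21}\epsilon$. These $m$ vectors are independent, with densities at most $(M/\sqrt{2\pi})^{r-1}$. So this has probability at most $\xi^{(r-1)m}$. Multiplying the two bounds gives $\xi^{rm}$. ∎

### 7.4 Proof of Theorem 2

Take $\epsilon=\epsilon_0$, so that $\xi=M^{-3}K^{-N/(rs)}$. Every non-constant labeling falls under one of the cases of Lemma 2. In the first two cases only the labels on two paths matter, and each path has length at most $N/s+1$.

By Lemma 1 and a union bound, the probability that $\mathcal E$ holds and some non-constant labeling admits an $\epsilon_0$-fit is at most
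$$
(s+1)^2K^2\xi+(s+1)^2K^{N/s+2}\xi^r+K^N\xi^{rs}\le\frac3M\le\frac\eta8.
$$
Excluding such fits excludes them for all smaller $\epsilon$ as well. We have $\Pr(\mathcal E^c)\le\eta/8$, and the distance bound is in Lemma 1. ∎

## 8 Twins

Now let $\Omega$ be any identifying pattern. Let $\mu$ be the uniform probability measure on $X=\mathbb P_1\times\dots\times\mathbb P_n$. For $a\in X$, put
$$
S(a)=a_1^\perp\cap\dots\cap a_n^\perp\subset\mathbb R^d.
$$
Call $a$ *regular* if $S(a)$ is $r$-dimensional and non-degenerate. In that case $a_i(S(a))=a_i$ for $i\le n$.

Let $a^k\in X$ consist of the first $n$ normals of $S_k^\star$, and write $\mathbf a=(a^1,\dots,a^K)$. By the Fact, almost surely each $a^k$ is regular and $S(a^k)=S_k^\star$.

### 8.1 The truth is not too heavy

The normals of a random subspace are dependent. We show that their density relative to $\mu$ is typically at most exponential in $n$, uniformly over patterns.

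**Lemma 3.** *If $F$ is a nonzero polynomial with integer coefficients and total degree at most $D\ge1$, and $g$ is a standard Gaussian vector, then $\mathsf E|F(g)|^{-1/(2D)}\le2$.*

*Proof.* Let $c_0=\mathsf E|g_1|^{-1/2}=2^{-1/4}\Gamma(1/4)/\sqrt\pi$, which lies between $1$ and $2$. For complex $\zeta$ we have $\Pr(|g_1-\zeta|\le t)\le\Pr(|g_1|\le t)$, and hence $\mathsf E|g_1-\zeta|^{-1/2}\le c_0$.

Let $m$ be the degree of $F$ in $g_1$, and let $F_1$ be its leading coefficient. For almost every value of the other variables, $F=F_1\prod_{l=1}^m(g_1-\zeta_l)$. Hölder's inequality gives
$$
\mathsf E_{g_1}|F|^{-1/(2D)}\le c_0^{m/D}|F_1|^{-1/(2D)}.
$$
Repeat with $F_1$ and the next variable, keeping the same $D$. The successive degrees sum to at most $D$, and the last leading coefficient is a nonzero integer. ∎

**Lemma 4.** *The law of $a^k$ has a density $p$ with respect to $\mu$, and $\mathsf E\,p(a^k)^{1/(4r^2n)}\le C_1$.*

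*Proof.* Let $U$ be the Gaussian basis, with first $r$ rows $U_0$ and last $n$ rows $U_1$. Let $b_i$ be supported on $\omega_i$, with the signed maximal minors of $U_{\omega_i}$ as entries. Then $b_i^{\mathsf T}U=0$, and by Cauchy–Binet $\|b_i\|^2=\det(U_{\omega_i}^{\mathsf T}U_{\omega_i})$.

Let $[A_0\ A_1]$ have rows $a_i=b_i/\|b_i\|$ for $i\le n$, with $A_1$ square. Then
$$
F(U)=\det A_1\prod_{i\le n}\|b_i\|
$$
is an integer polynomial of degree $rn$. To see that it is nonzero, note that generically the kernel of $[A_0\ A_1]$ is the span of $U$, which has no nonzero vector vanishing on the first $r$ coordinates.

Fix a generic $U_0$. On $\{F\ne0\}$, the map $U_1\mapsto a$ is smooth. It is injective because $U_1=-A_1^{-1}A_0U_0$. Differentiating $a_i^{\mathsf T}U=0$ shows that $\dot a_i^{\mathsf T}U$ is row $i$ of $-A_1\dot U_1$.

The map $\dot U_1\mapsto A_1\dot U_1$ scales volume by $|\det A_1|^r$. The tangent space of $\mathbb P_i$ at $a_i$ is the column space of $U_{\omega_i}$, on which $\dot a_i\mapsto\dot a_i^{\mathsf T}U$ scales volume by $\|b_i\|$. So the Jacobian of $U_1\mapsto a$ is
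$$
|\det A_1|^r\Big/\prod_i\|b_i\|=|F|^r\Big/\prod_i\|b_i\|^{r+1}.
$$

The density of $U_1$ is at most $1$. Writing $v_r$ for the volume of $\mathbb P_i$, the conditional density of $a$ with respect to $\mu$ therefore exists and satisfies
$$
p_{U_0}(a)\le v_r^n\,|F(U)|^{-r}\prod_i\|b_i\|^{r+1}.
$$
Put $\theta=1/(4r^2n)$. Since $p=\mathsf E_{U_0}p_{U_0}$, convexity and Cauchy–Schwarz give
$$
\int p^{1+\theta}d\mu\le\mathsf E\,p_{U_0}(a)^\theta\le v_r^{n\theta}\Big(\mathsf E|F|^{-1/(2rn)}\Big)^{1/2}\Big(\mathsf E\prod_i\|b_i\|^{(r+1)/(2r^2n)}\Big)^{1/2}.
$$
The expectation involving $F$ is at most $2$ by Lemma 3. By the AM–GM inequality, the last one is at most $\mathsf E\|b_1\|^{(r+1)/(2r^2)}$, which depends only on $r$. ∎

We choose $p$ finite everywhere and zero at irregular points. The density of $\mathbf a$ is $f(\mathbf a)=\prod_kp(a^k)$.

### 8.2 Few stitchings are close to the truth

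A *stitching* is a sequence $\kappa\in[K]^n$ for which $(a_1^{\kappa_1},\dots,a_n^{\kappa_n})$ is regular. Write $S_\kappa$ for the resulting subspace.

Many stitchings can cluster where many observed normals do, so we count them with weights. Put $\sigma=K^{-1/r}$ and define
$$
c_i(S)=\#\Big\{l:\|P_Sa_i^l\|\le\frac{2(r+1)\sigma}{\sqrt d}\Big\},\qquad c(S)=\prod_{i\le n}c_i(S),\qquad G(\mathbf a)=\prod_kc(S(a^k)).
$$
The function $c$ does not depend on the order within each list $(a_i^l)_l$. Every stitching has $c(S_\kappa)\ge1$.

**Lemma 5.** $\mathsf E\,G(\mathbf a)^{1/n}\le C_2^K$.

*Proof.* For a fixed unit vector $v$ and uniform $S$, the law of $\|P_Sv\|$ is that of $\|g'\|/\|g\|$. Here $g$ is standard Gaussian in $\mathbb R^d$ and $g'$ consists of its first $r$ entries. This ratio is independent of $\|g\|$, and $\Pr(\|g\|^2\le2d)\ge1/2$. Thus
$$
\Pr\big(\|P_Sv\|\le t/\sqrt d\big)\le2\Pr\big(\|g'\|\le\sqrt2\,t\big)\le2(2t)^r.
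$$
At $t=2(r+1)\sigma$ the bound is $L/K$, where $L=2(4r+4)^r$.

Fix $i$. The product $\prod_kc_i(S_k^\star)$ counts the maps $\phi:[K]\to[K]$ such that $\|P_{S_k^\star}a_i^{\phi(k)}\|\le t/\sqrt d$ for all $k$. Suppose $\phi$ has $z(\phi)$ cycles, counting fixed points. Drop one condition on each cycle. The remaining conditions form a rooted forest, so we can reveal the subspaces from the roots outward. They all hold with probability at most $(L/K)^{K-z(\phi)}$.

The sum of $K^{\#\text{cycles}}$ over the permutations of $j\le K$ points is $K(K+1)\cdots(K+j-1)\le(2K)^j$. Choosing first the $j$ points that lie on cycles of $\phi$, we obtain
$$
\sum_\phi K^{z(\phi)}\le\sum_j\binom KjK^{K-j}(2K)^j\le(3K)^K.
$$
Hence $\mathsf E\prod_kc_i(S_k^\star)\le(3L)^K$. Now apply AM–GM over $i$. ∎

**Lemma 6.** *Let $\sigma\le\delta\le1/2$ and $K\le2^d$. The sum of $1/c(S_\kappa)$ over all stitchings within distance $\delta$ of a true subspace is at most $(C_4\delta^rK)^n$.*

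*Proof.* Fix one true subspace and an orthonormal basis $Q$ of it. For a stitching within distance $\delta$ of it, put $V_\kappa=P_{S_\kappa}Q$. Then $\|V_\kappa-Q\|\le\delta$. So $V_\kappa$ is a basis of $S_\kappa$ with singular values at least $1/2$, and $\|V_\kappa-Q\|_F\le\delta\sqrt r$.

Tile $\mathbb R^{d\times r}$ by cubes of side $\sigma/\sqrt d$. The cubes containing some $V_\kappa$ lie in a Frobenius ball of radius $2\delta\sqrt r$. Its volume is at most $(8\pi e\delta^2/d)^{rd/2}$, so there are at most $(9\delta/\sigma)^{rd}$ such cubes.

Suppose $V_\kappa$ and $V_{\kappa'}$ share a cube. The unit vector $v=a_i^{\kappa'_i}$ satisfies $V_{\kappa'}^{\mathsf T}v=0$ and is supported on $r+1$ coordinates. Therefore
$$
\|P_{S_\kappa}v\|\le2\|V_\kappa^{\mathsf T}v\|\le2\|(V_\kappa-V_{\kappa'})_{\omega_i}\|_F\le\frac{2(r+1)\sigma}{\sqrt d}.
$$
This leaves at most $c_i(S_\kappa)$ choices for $\kappa_i'$. So the cube contains at most $c(S_\kappa)$ stitchings, for each of its members $\kappa$, and contributes at most $1$ to the sum.

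Summing over the true subspaces gives at most
$$
K(9\delta/\sigma)^{rd}\le9^{rd}K^{r+1}(\delta^rK)^n.
$$
Finally use $K\le2^d$ and $d\le(r+1)n$. ∎

### 8.3 Drawing the twin

Partition each $\mathbb P_i$ with $i>n$ into $q=O_r(\epsilon^{-r})$ Borel cells of diameter at most $\epsilon$. Let $h(\mathbf a)$ record, for every such cell, how many of the normals $a_i(S(a^k))$ it contains. If some $a^k$ is irregular, let $h$ take any one fixed value of this kind.

Since $K\epsilon^r=(C\delta^\alpha)^{rn/s}\le1$ and $s\le n$, the number $H$ of values of $h$ satisfies
$$
H\le\binom{q+K-1}K^s\le\Big(\frac{C_5}{K\epsilon^r}\Big)^{Ks}\le\Big(\frac{C_5}{C^r\delta^{\alpha r}}\Big)^{Kn}.\tag{3}
$$

Let $\Pi$ be the group that permutes each of the $n$ lists $(a_i^1,\dots,a_i^K)$ separately. It preserves $\mu^K$, and $|\Pi|=(K!)^n\ge(K/e)^{Kn}$. Define
$$
Z(\mathbf a)=\sum_{\pi\in\Pi:\ h(\pi\mathbf a)=h(\mathbf a)}f(\pi\mathbf a).
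$$
Almost surely $Z(\mathbf a)\ge f(\mathbf a)>0$. Given $\mathbf a$, draw one of the $\pi$ in this sum with probability $f(\pi\mathbf a)/Z(\mathbf a)$. Set $\tilde{\mathbf a}=\pi\mathbf a$ and $\tilde S_k=S(\tilde a^k)$.

**Lemma 7.** *The array $\tilde{\mathbf a}$ has density $f$, and $\mathsf E[1/Z(\mathbf a)]\le H/|\Pi|$.*

*Proof.* We read $0/0$ as $0$. If $h(\pi\mathbf b)=h(\mathbf b)$, then $Z(\pi\mathbf b)=Z(\mathbf b)$. Since $\Pi$ preserves $\mu^K$, the density of $\tilde{\mathbf a}$ at $\mathbf b$ is
$$
\sum_{\pi:\ h(\pi^{-1}\mathbf b)=h(\mathbf b)}f(\pi^{-1}\mathbf b)\,\frac{f(\mathbf b)}{Z(\mathbf b)}=f(\mathbf b).
$$
For the same reason,
$$
\mathsf E\frac1{Z(\mathbf a)}=\frac1{|\Pi|}\int\sum_{\pi\in\Pi}\frac{f(\pi\mathbf b)}{Z(\pi\mathbf b)}\,d\mu^K(\mathbf b).
$$
The terms with a given value of $h(\pi\mathbf b)$ sum to at most $1$. ∎

### 8.4 Proof of Theorem 1

Part (a) follows from Lemma 7. Part (b) holds by construction: the first $n$ lists are only reordered, and the others have the same number of normals in each cell.

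For (c), apply Markov's inequality to Lemmas 4, 5 and 7, using the independence of the $a^k$ to handle $f$. For a suitable $C_3$, each of the bounds
$$
f(\tilde{\mathbf a})\,G(\tilde{\mathbf a})\le C_3^{Kn},\qquad\frac1{Z(\mathbf a)}\le\frac{3e^KH}{|\Pi|}\tag{4}
$$
fails with probability at most $e^{-K}/3$.

Fix $\mathbf a$. Call $\pi$ *close* if $f(\pi\mathbf a)>0$ and at least $m=\lceil\alpha K\rceil$ of the subspaces defined by $\pi\mathbf a$ are within $\delta$ of a true one. Such a $\pi$ is specified by $K$ stitchings, and $G(\pi\mathbf a)$ is the product of their values of $c$.

Choose $m$ positions for stitchings within $\delta$ of a true subspace, and apply Lemma 6 at each. At each other position, bound the sum of $1/c$ by $K^n$. This yields
$$
\sum_{\pi\text{ close}}\frac1{G(\pi\mathbf a)}\le2^K(C_4\delta^rK)^{nm}K^{n(K-m)}\le(2C_4K\delta^{\alpha r})^{Kn}.
$$
By (3), the probability that (4) holds and the drawn $\pi$ is close is therefore at most
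$$
\frac{3e^KH}{|\Pi|}\,C_3^{Kn}\,(2C_4K\delta^{\alpha r})^{Kn}\le3e^K\Big(\frac{2eC_3C_4C_5}{C^r}\Big)^{Kn}.
$$
None of $C_3,C_4,C_5$ depends on $C$. Taking $C^r\ge18e^3C_3C_4C_5$ makes this at most $e^{-K}/3$. Adding the two failure probabilities in (4) proves (c). ∎

## 9 Intuitively speaking

There are $K^N$ labelings, and the redundant sets impose $rs$ scalar equations on each. One therefore expects false subspaces once $K^N\epsilon^{rs}$ exceeds $1$. A well-designed pattern might have beaten this count by making its labelings strongly dependent. Theorem 1 limits that gain to a constant factor in $K$.

### 9.1 Other tests fail too

One might try to reject false subspaces for being coherent or badly conditioned. By Theorem 1(a), the twins pass such tests as often as the true subspaces do.

More generally, suppose all $K$ subspaces are observed, without labels, on every set. Round the normals on the last $s$ sets to fixed representatives of their cells. This perturbation has size at most $\epsilon$, and it makes the two unions produce identical lists. Hence no estimator using those lists recovers the set of subspaces to Hausdorff distance $\delta/2$ with probability above $(1+e^{-K})/2$.

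### 9.2 The exact condition is not necessary

For $s=1$, the pattern $\Theta$ satisfies the condition of [1, Theorem 1]. For $s\ge2$, a subfamily satisfying it would be a cycle through all nodes, and the graph has none. Yet letting $\eta\to0$ in Theorem 2 gives $\tau(\Theta)>0$ almost surely. So the necessity asserted in the converse part of that theorem does not hold.

### 9.3 About our assumptions

The constant $C$ is large, and we have not optimized it. Theorem 1 says nothing when $K<C^r$. Example 2 establishes exponential sensitivity for $K=2$, but only for lines observed on a cycle.

As in [1], the data are the restrictions of the subspaces. A known distribution of the vectors inside each subspace could supply information that this model does not use.

## 10 Epilogue

A minimal family of incomplete observations can replace a complete one only at a precision of order $d\log K$ bits, once $K$ is large. With $s$ redundant sets this cost falls by a factor of $s$, and no pattern does better. Three questions remain.

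**P1.** For $r\ge2$ and $K=2$, is the tolerance of every identifying pattern of $d-r+1$ sets exponentially small?

**P2.** What is the corresponding tradeoff for finitely many columns, each observed on its own set, as in [4]?

**P3.** Can the true subspaces be found efficiently at the precision given by Corollary 1?

## 11 List of symbols and references

| Symbol | Meaning |
|---|---|
| $n,\ s,\ N$ | $d-r$; number of redundant sets; $n+s$ |
| $a_i(S)$ | Normal line of $S_{\omega_i}$ |
| $\tau(\Omega)$ | Tolerance of the pattern $\Omega$ |
| $\Theta$ | The pattern of Theorem 2 |
| $p,\ f$ | Densities of the first $n$ normals of one subspace and of all $K$ |
| $S_\kappa,\ \tilde S_k$ | Stitched subspace; twin subspace |

[1] D. L. Pimentel-Alarcón. *To lie or not to lie in a subspace.* arXiv:1408.5544, 2014.

[2] D. L. Pimentel-Alarcón, N. Boston, R. D. Nowak. *Deterministic conditions for subspace identifiability from incomplete sampling.* ISIT, 2015. arXiv:1410.0633.

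[3] D. L. Pimentel-Alarcón, R. D. Nowak. *A converse to low-rank matrix completion.* ISIT, 2016.

[4] D. L. Pimentel-Alarcón, R. D. Nowak. *The information-theoretic requirements of subspace clustering with missing data.* ICML, PMLR 48:802–810, 2016.

[5] K. Srivastava, D. Pimentel-Alarcón. *A perturbation bound on the subspace estimator from canonical projections.* arXiv:2206.14278, 2022.

[6] A. Andoni, D. Hsu, K. Shi, X. Sun. *Correspondence retrieval.* COLT, PMLR 65:105–126, 2017.

[7] D. Hsu, K. Shi, X. Sun. *Linear regression without correspondence.* NIPS, 2017. arXiv:1705.07048.

[8] N. Karmarkar, R. M. Karp, G. S. Lueker, A. M. Odlyzko. *Probabilistic analysis of optimum partitioning.* J. Appl. Probab. 23, 1986.

[9] K. Mahler. *On some inequalities for polynomials in several variables.* J. London Math. Soc. 37, 1962.

[10] A. Carbery, J. Wright. *Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$.* Math. Res. Lett. 8, 2001.

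[11] L. Zdeborová, F. Krzakala. *Statistical physics of inference: thresholds and algorithms.* Adv. Phys. 65, 2016.
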